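# A dichotomy for persistent normalized equilibria in time-varying constrained network games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proximal network games in which a strongly connected digraph and the affine coupling constraints change over time, and each agent pays a prescribed share of a common price. We determine when the existence of a persistent normalized equilibrium is easy to check. The answer is a linear condition on the networks and shares, which we call *average balance*. For equal shares, it says that some convex combination of the adjacency matrices is doubly stochastic. Under this condition the common equilibria form a convex set, although none of the games need be monotone, and existence is decidable in polynomial time for finitely many linear-quadratic games. For every fixed finite set of rational networks and shares that violates it, the same problem is NP-complete, with the strategy dimension and the number of constraints part of the input. We also give a coordinator-assisted proximal algorithm that uses no Perron–Frobenius eigenvector. If finitely many games occur and balanced time windows of bounded length recur, it converges exactly when a persistent normalized equilibrium exists, and it then finds one.

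## I. Introduction

### A. Motivation: Equilibria that survive changes in the network

In a network game, each agent trades a private objective against the distance from a weighted average of its neighbors. Shared resources add coupling constraints, which a coordinator can enforce through a price. When links and constraints change, the agents face a different game at every instant. They can come to rest only at a *persistent* equilibrium, one common to all games from some time on.

Each single game has an equilibrium, but a common one may fail to exist. Cenedese, Belgioioso, Grammatico and Cao [1] assume that it does. They single out existence as a principal open question and ask for a general condition that can be verified easily.

A second difficulty concerns prices. The analysis in [1] needs every game to be monotone, and therefore ties the price shares to the Perron–Frobenius eigenvector of the current network. This requires global information and excludes equal shares unless every matrix is doubly stochastic. It can also destroy a persistent equilibrium that exists under equal shares (Example 1).

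### B. Literature overview: Proximal dynamics and time-varying games

Proximal dynamics on doubly stochastic networks were studied in [2]. Without coupling constraints, switching row stochastic matrices were handled by a dwell time in [3] and by a Perron–Frobenius rescaling in [4]. The case of local maps with a common fixed point is covered by [5]. These time-varying results assume a common solution.

In [6], a time-varying doubly stochastic network carries the messages of a fixed aggregative game. In [7], extragradient is shown to reach a common equilibrium of periodic bilinear games, each of which is monotone. NP-completeness of equilibrium existence is known for static network games with finite strategy sets [8], where a single game may already lack an equilibrium.

The closest precedent we know for our condition is in distributed optimization, where [9] allows random row stochastic matrices that are column stochastic in expectation. There, the averaging weights are the probabilities of the matrices. Here they are unrelated to how often each network occurs, and we also prove a converse.

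Several of our tools are classical: normalized equilibria [10], the Fenchel gap of a variational inequality [11], the treatment of squared norms as independent variables [12], Tseng's correction [13], projection onto a separating half-space [14], and the argument of [15] for arbitrary switching orders.

### C. Paper contribution

We work in the model of [1], with arbitrary positive price shares.

- For families of games that are balanced on average, we give a necessary and sufficient existence test made of two convex programs. We also show that existence is determined by small subfamilies (Theorem 1).
- We show that balance is the exact boundary. On every fixed finite unbalanced set of rational networks and shares, existence for linear-quadratic games is NP-complete as the strategy dimension and the number of constraints grow (Theorem 2).
- We design an algorithm that needs neither monotonicity of the individual games nor an eigenvector. For finitely many games with recurring balanced windows of bounded length, it converges if and only if a persistent normalized equilibrium exists (Theorem 3). Theorem 4 treats infinitely many games and gives an exponential lower bound for deterministic algorithms on unbalanced networks.

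## II. Notation

### A. Basic notation

Norms are Euclidean unless indicated, $\mathbf 1$ is the all-ones vector, and $\otimes$ is the Kronecker product. A profile is $x=\mathrm{col}(x_1,\dots,x_N)$ with $x_i\in\mathbb R^n$, and $x_{i,j}$ is the $j$-th entry of $x_i$. For $\theta\in\mathbb R^N$, let $\mathrm{osc}(\theta)=\max_i\theta_i-\min_i\theta_i$. The positive part of $t$ is $t_+$.

### B. Convex-analytic notation and known results

We write $\iota_\Omega$, $\mathrm{proj}_\Omega$ and $N_\Omega$ for the indicator, projection and normal cone of a closed convex set. We write $\partial f$, $f^*$ and $\mathrm{prox}_f$ for the subdifferential, conjugate and proximal map of a convex function. Three known results are used.

- *Helly's theorem.* A family of compact convex subsets of $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets does.
- *Quadratic programming* [16]. A convex quadratic program with rational data can be solved exactly in polynomial time.
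- *Polyhedral error bound* [17]. If a continuous piecewise affine map $R$ has a zero, there are $\delta_0,\kappa_0>0$ such that $\mathrm{dist}(u,R^{-1}(0))\le\kappa_0\|R(u)\|$ whenever $\|R(u)\|\le\delta_0$.

## III. Mathematical setup and problem formulation

### A. Mathematical formulation

There are $N\ge2$ agents. Given an adjacency matrix $A=[a_{ij}]$ and a profile $x$, agent $i$ assigns to $y\in\mathbb R^n$ the cost

$$J_i(y,x)=\bar f_i(y)+\tfrac12\Big\|y-\sum_j a_{ij}x_j\Big\|^2,\qquad \bar f_i=f_i+\iota_{\Omega_i}.$$

**Standing Assumption 1 (Costs).** Each $\Omega_i$ is compact and convex. Each $\bar f_i$ is proper, convex and lower semicontinuous. □

The agents share $M$ constraints $Cx=\sum_iC_ix_i\le c$. A coordinator announces a price $\sigma\in\mathbb R^M_{\ge0}$, and agent $i$ is charged $\alpha_i\sigma^\top C_ix_i$. We call $(A,\alpha)$ a *priced network* and $s=(A,\alpha,C,c)$ a *scenario*. The scenario at time $k$ is $s(k)$. The local costs $\bar f_i$ do not change.

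**Standing Assumption 2 (Networks and shares).** Every $A$ is row stochastic, has a strongly connected graph, and has positive entries at least $\underline a>0$. The shares satisfy $\sum_i\alpha_i=1$ and $\alpha_i\ge\underline\alpha>0$. □

**Standing Assumption 3 (Constraints).** The matrices $C$ are uniformly bounded. Each scenario has a profile $\hat x$ with $C\hat x<c$ and $\bar f_i(\hat x_i)<\infty$ for all $i$. □

The uniform bounds are automatic for finitely many scenarios. A family of scenarios is *linear-quadratic* if it is finite, the $f_i$ are convex quadratics, the $\Omega_i$ are polytopes given by inequalities, and all data are rational.

### B. Equilibrium concept and examples

**Definition 1 (Persistent normalized equilibrium [1, Def. 3]).** A pair $\varpi=(x,\sigma)$ is an *equilibrium* of a scenario if, for all $i$,

$$x_i=\operatorname*{argmin}_y\ J_i(y,x)+\alpha_i\sigma^\top C_iy,\qquad 0\le\sigma\perp c-Cx\ge0. \tag{1}$$

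The set of equilibria common to a family $\mathcal S$ is $\mathcal E(\mathcal S)$. A *persistent equilibrium* is an element of $\mathcal E(\{s(k):k\ge\bar k\})$ for some $\bar k$. □

The profile in (1) is a *generalized network equilibrium* (GNWE): it is feasible, and each $x_i$ minimizes $J_i(\cdot,x)$ among the feasible unilateral deviations. We reserve the word "equilibrium" for Definition 1.

The first two examples use

$$A_1=\begin{bmatrix}3/4&1/4\\1/2&1/2\end{bmatrix},\qquad A_2=\begin{bmatrix}1/2&1/2\\1/4&3/4\end{bmatrix}.$$

Their left Perron–Frobenius eigenvectors $q$ are $(2/3,1/3)$ and $(1/3,2/3)$.

**Example 1 (Eigenvector shares can destroy persistence).** Let $\Omega_i=[-1,1]$, $f_i(y)=\frac12(y-1)^2$ and $x_1+x_2\le0$, and let $A_1,A_2$ alternate. Under $A_1$ the equilibrium profile is $(t,-t)$, where

$$\alpha_1\sigma=1-\tfrac32t,\qquad \alpha_2\sigma=1+2t.$$

The rule $\alpha_i=q_i$ gives $t=-2/11$, and $\alpha_i\propto1/q_i$ gives $t=1/5$. Under $A_2$ these signs are reversed, so neither rule has a persistent equilibrium. With equal shares, $x=0$, $\sigma=2$ is persistent. □

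**Example 2 (Equal shares can destroy convexity).** Take $A_1$, equal shares, $\Omega_i=[-4,4]$, $f_i(y)=y^2/200$ and $-7x_1+12x_2\le3$. Both $((0,0),0)$ and $((3,2),2/25)$ are equilibria. Their midpoint has a positive price and a slack constraint, so it is not one. □

**Example 3 (Normalization matters).** Take $A=\frac12\mathbf 1\mathbf 1^\top$, equal shares, $\Omega_i=[0,1]$ and $f_i(y)=-2y$. Alternate the constraint $x_1+x_2\le1$, padded with a trivial row, with the pair $2x_1+x_2\le2$, $x_1+2x_2\le2$. The common GNWE are $(1,0)$ and $(0,1)$. In the first scenario, (1) at either profile requires both $\sigma\le3$ and $\sigma\ge5$ for the nontrivial row. Thus the equivalence of the two persistent notions in [1, Lem. 1] fails for prescribed shares. □

### C. Primal–dual characterization and average balance

For a priced network, define

$$w_i=1/\alpha_i,\qquad W=\mathrm{diag}(w),\qquad L=W(I-A),\qquad \boldsymbol L=L\otimes I_n.$$

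Its *imbalance* is $b=L^\top\mathbf 1$, that is, $b_i=w_i-\sum_jw_ja_{ji}$. We have $L\mathbf 1=0$ and $\mathbf 1^\top b=0$. Expanding squares gives

$$2\langle x,\boldsymbol Lx\rangle=\mathcal D(x)+\sum_ib_i\|x_i\|^2,\qquad \mathcal D(x)=\sum_{i,j}w_ia_{ij}\|x_i-x_j\|^2. \tag{2}$$

Hence $L$ is monotone when $b=0$. It is not monotone otherwise, as the vector $\mathbf 1-tb$ shows for small $t>0$.

The equation $b=0$ means $\alpha_i\propto1/q_i$. The rule in [1] is printed as $\alpha_i=q_i$, but the price terms in its $q$-weighted argument cancel in general only under this reciprocal rule.

**Definition 2 (Average balance).** A family of scenarios, or of priced networks, is *balanced* if $0\in\mathrm{conv}\{b_s\}$. A time interval is balanced if its scenarios are. □

For a finite family this is a linear feasibility problem that involves neither costs nor constraints. For equal shares, it says that a convex combination of the matrices $A_s$ is doubly stochastic. For instance, $\{A_1,A_2\}$ is balanced under equal shares, although neither member is.

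Put $v_i=\sum_ja_{ij}x_j-x_i-\alpha_iC_i^\top\sigma$. Define the gap of a scenario by

$$\Phi_s(x,\sigma)=\sum_iw_i\big[\bar f_i(x_i)+\bar f_i^*(v_i)-\langle x_i,v_i\rangle\big]+\sigma^\top(c-Cx) \tag{3}$$

if $\sigma\ge0$ and $Cx\le c$, and by $+\infty$ otherwise.

**Lemma 1.** Every scenario has an equilibrium. The function $\Phi_s$ is nonnegative and vanishes exactly at the equilibria. Moreover, $\Phi_s-\langle x,\boldsymbol L_sx\rangle$ is convex and lower semicontinuous. □

*Proof.* Map $x\in\prod_i\Omega_i$ to the minimizer of $\sum_iw_iJ_i(y_i,x)$ subject to $Cy\le c$. This weighted proximal map is continuous, so Brouwer's theorem gives a fixed point. Standing Assumption 3 supplies a multiplier $\sigma$, and (1) follows.

The first condition in (1) reads $v_i\in\partial\bar f_i(x_i)$, so the Fenchel–Young inequality gives the second claim. Finally, $-\sum_iw_i\langle x_i,v_i\rangle=\langle x,\boldsymbol Lx\rangle+\sigma^\top Cx$. Therefore (3) equals

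$$\sum_iw_i\big[\bar f_i(x_i)+\bar f_i^*(v_i)\big]+c^\top\sigma+\langle x,\boldsymbol Lx\rangle, \tag{4}$$

and $v_i$ is linear in $(x,\sigma)$. ∎

### D. Deciding the existence of persistent equilibria

Imbalances lie in a space of dimension $N-1$. By Carathéodory's theorem, a balanced family therefore has a probability vector $\mu$, supported on at most $N$ scenarios, with $\sum_s\mu_sb_s=0$. Write $\Phi_\mu=\sum_{s:\mu_s>0}\mu_s\Phi_s$.

**Theorem 1 (Balanced families).** Let $\mathcal S$ be a balanced family, finite or infinite.

1. The function $\Phi_\mu$ is convex. If it has no zero, then $\mathcal E(\mathcal S)=\varnothing$. If $(x^0,\sigma^0)$ is any zero, then
$$(u,\sigma)\mapsto\sup_{s\in\mathcal S}\Phi_s(x^0+\mathbf 1\otimes u,\sigma)$$
is convex on $\mathbb R^{n+M}$, and its zeros parametrize $\mathcal E(\mathcal S)$.
2. If nonempty, $\mathcal E(\mathcal S)=\{x^0+\mathbf 1\otimes u:u\in D\}\times\Sigma$ for compact convex sets $D$ and $\Sigma$.
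3. The set $\mathcal E(\mathcal S)$ is nonempty if and only if every subfamily of at most $N+\max\{n,M\}+1$ scenarios has a common equilibrium.
4. For linear-quadratic $\mathcal S$, one can decide existence, and compute a common equilibrium if there is one, in time polynomial in the size of all the data. □

*Proof.* See Appendix A.

**Theorem 2 (Unbalanced families).** Fix any finite nonempty set $\mathcal W$ of priced networks that is not balanced. Consider finite families whose set of priced networks is exactly $\mathcal W$.

1. For every $n$ and every $\mathcal T\subseteq\{0,1\}^n$, there is such a family for which $\mathcal E(\mathcal S)$ is an injective linear image of $\mathcal T$.
2. For every $n$, there is such a family with no common equilibrium, although every subfamily of fewer than $2^n$ scenarios has one.
3. If $\mathcal W$ is rational, deciding existence for linear-quadratic families is NP-complete, with $n$ and $M$ part of the input.

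The constructions use $M=2n+1$, $\Omega_i=[-3,3]^n$ and $f_i=\frac\eta2\|\cdot\|^2$, where $\eta>0$ depends only on $\mathcal W$. □

*Proof.* See Appendix B.

For equal shares, the two theorems give the following dichotomy.

**Corollary 1.** Fix finitely many rational adjacency matrices satisfying Standing Assumption 2. Consider linear-quadratic families with equal shares that use exactly these matrices. Existence of a common equilibrium is decidable in polynomial time if the convex hull of the matrices contains a doubly stochastic matrix. Otherwise it is NP-complete. □

More variation in the network can thus make the problem easier. With time-varying constraints, it is NP-complete on $A_1$ alone and on $A_2$ alone, but polynomial when both recur.

Without normalization, no choice of networks helps.

**Proposition 1.** For every fixed finite nonempty set of rational networks, deciding whether a linear-quadratic family on these networks has a common GNWE is NP-hard, with $n$ and $M$ part of the input. □

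*Proof.* See Appendix B.

## IV. Convergence results

By (2), the failure of monotonicity is linear in the squared norms of the agents' errors. We therefore give agent $i$ one extra scalar $\rho_i$, which estimates the squared norm of its equilibrium strategy up to a constant common to all agents. The state $z=(x,\sigma,\rho)$ is kept in

$$\mathcal P=\{z:\rho_i\ge\|x_i\|^2\text{ for all }i\}.$$

Fix a step size $0<\gamma\le\underline\alpha/(8N)$, a tolerance $\varepsilon\in[0,1]$ and any $z(0)\in\mathcal P$. At time $k$, the following steps use the data of $s(k)$.

**Prediction.**

$$\begin{aligned}
\tilde x_i&=\mathrm{prox}_{\gamma w_i\bar f_i}\Big(x_i-\gamma w_i\big(x_i-\textstyle\sum_ja_{ij}x_j\big)-\gamma C_i^\top\sigma\Big),&\Delta_i&=x_i-\tilde x_i,\\
\tilde\sigma&=\mathrm{proj}_{\mathbb R^M_{\ge0}}\big(\sigma+\gamma(Cx-c)\big),&\Delta_0&=\sigma-\tilde\sigma.
\end{aligned}\tag{5a}$$

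**Local weights.**

$$\theta_i=\rho_i-\|x_i\|^2,\qquad h_i=\frac{1+2\theta_i}{1+\theta_i},\qquad d_i=w_i-\frac1{2h_i}\sum_j(w_ia_{ij}+w_ja_{ji})h_j. \tag{5b}$$

**Cut.**

$$\begin{aligned}
g_i&=\Delta_i/\gamma-w_i\big(\Delta_i-\textstyle\sum_ja_{ij}\Delta_j\big)-C_i^\top\Delta_0,\qquad g_0=\Delta_0/\gamma+\textstyle\sum_iC_i\Delta_i,\\
\ell&=\langle g_0,\Delta_0\rangle+\textstyle\sum_i\big[\langle g_i,\Delta_i\rangle+d_i(\theta_i+\|\Delta_i\|^2)\big],\\
G&=\mathrm{col}\big((g_i-2d_i\tilde x_i)_i,\ g_0,\ d\big).
\end{aligned}\tag{5c}$$

**Correction.**

$$z^+=\mathrm{proj}_{\mathcal P}\big(z-\ell G/\|G\|^2\big)\ \text{ if }\ell>\varepsilon,\qquad z^+=z\ \text{ otherwise}. \tag{5d}$$

The projection onto $\mathcal P$ splits over the agents. The coordinator aggregates the constraint terms and the two scalars $\ell$ and $\|G\|^2$. Agent $i$ also needs the scalar $\sum_jw_ja_{ji}h_j$ from the agents that listen to it, sent directly or through the coordinator. No past scenario is stored, and neither an eigenvector nor the weights $\mu$ are computed.

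**Theorem 3 (Convergence).** Let $\varepsilon=0$ and suppose that finitely many distinct scenarios occur. Suppose that, for some $T$, infinitely many intervals of length $T$ are balanced. Then $z(k)$ converges if and only if a persistent equilibrium exists. In that case, $(x(k),\sigma(k))$ converges to one. □

*Proof.* See Appendix D.

The interval condition holds for periodic switching through a balanced finite family. It also holds almost surely for i.i.d. switching with arbitrary positive probabilities on such a family.

For general sequences, we measure the error by the residual

$$r_s(x,\sigma)=\|\mathrm{col}(\Delta_1,\dots,\Delta_N,\Delta_0)\|.$$

It is continuous and vanishes exactly at the equilibria of $s$. Write $r_k=r_{s(k)}(x(k),\sigma(k))$. For an interval $I$, let $\beta(I)$ be the $\ell_1$-distance from $0$ to $\mathrm{conv}\{b_{s(k)}:k\in I\}$.

**Theorem 4 (General sequences).** In parts 1 and 2, let $\varpi^*$ be an equilibrium of all $s(k)$ with $k\ge\bar k$.

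1. If $\varepsilon>0$, at most $\kappa/\varepsilon^2$ corrections occur from time $\bar k$ on. On every later interval $I$ without corrections,
$$r_k^2\le\kappa\big(\sqrt\varepsilon+\beta(I)\big)\qquad(k\in I).$$
Here $\kappa$ is polynomial in $N$, $1/\gamma$, $1/\underline a$, $\sup\|C\|$, $\|z(\bar k)\|$ and $\|\varpi^*\|$. In particular, if all intervals of length $T$ are balanced, at most $\kappa T/\varepsilon^2$ times $k\ge\bar k$ have $r_k^2>\kappa\sqrt\varepsilon$.
2. If $\varepsilon=0$ and all intervals of length $T$ are balanced, then $r_k\to0$.
3. Fix $\gamma$, and let $\mathcal W$ and the costs be as in Theorem 2. There is $c_1>0$ with the following property. For every $n$ and every deterministic rule that chooses $(x(k),\sigma(k))$ from the earlier scenarios, some sequence cycling through $\mathcal W$ has an equilibrium common to all times, yet $r_k>c_1/\sqrt n$ during the first $2^n-1$ steps. Its constraint matrices and this equilibrium have norm $O(\sqrt n)$. □

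*Proof.* See Appendix D.

## V. Conclusion and outlook

Average balance separates the finite sets of priced networks for which existence in linear-quadratic games is decidable in polynomial time from those for which it is NP-complete. When balanced windows of bounded length recur among finitely many games, the same condition lets the agents reach a persistent equilibrium without monotonicity of any single game.

Our hardness results use time-varying constraints whose number grows. The boundary for fixed constraints, or for bounded $M$, remains open. We also do not know whether Theorem 3 holds without the bound on the window length.

## Appendix

### A. Proof of Theorem 1

*Part 1.* By (2) and the choice of $\mu$,

$$\sum_s\mu_s\langle x,\boldsymbol L_sx\rangle=\tfrac12\sum_s\mu_s\mathcal D_s(x).$$

This is a convex quadratic form, so $\Phi_\mu$ is convex by Lemma 1. Its zeros are the common equilibria of the support of $\mu$, and they include $\mathcal E(\mathcal S)$.

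Let $(x,\sigma)$ and $(x^0,\sigma^0)$ be two zeros. At their midpoint,

$$0\le\Phi_\mu\le-\tfrac18\sum_s\mu_s\mathcal D_s(x-x^0).$$

Connectivity forces $x=x^0+\mathbf 1\otimes u$ for some $u\in\mathbb R^n$.

Now take any $s\in\mathcal S$. On this affine space, $\boldsymbol L_sx=\boldsymbol L_sx^0$. Hence $\langle x,\boldsymbol L_sx\rangle$ is affine in $u$, and $v_i$ does not depend on $u$. By (4),

$$\Phi_s(x^0+\mathbf 1\otimes u,\sigma)=U_s(u)+V_s(\sigma), \tag{6}$$

where $U_s$ and $V_s$ are convex and lower semicontinuous, and

$$V_s(\sigma)=\sum_iw_i\bar f_i^*(v_i)+c^\top\sigma+\iota_{\mathbb R^M_{\ge0}}(\sigma).$$

Taking the supremum over $s$ proves part 1.

*Part 2.* Suppose $(u,\sigma)$ and $(u',\sigma')$ are zeros of (6). The values at $(u,\sigma')$ and $(u',\sigma)$ are nonnegative and sum to zero, so both vanish. The zero set is therefore a product $D_s\times\Sigma_s$ of closed convex sets. We take both factors empty if there is no zero.

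The set $D_s$ is bounded because $\Omega_1$ is. For the point $\hat x$ of Standing Assumption 3, the inequality $\bar f_i^*(v_i)\ge\langle v_i,\hat x_i\rangle-\bar f_i(\hat x_i)$ gives

$$V_s(\sigma)\ge\text{const}+\sigma^\top(c-C\hat x).$$

Thus $\Sigma_s$ is bounded as well. Take $D=\bigcap_sD_s$ and $\Sigma=\bigcap_s\Sigma_s$.

*Part 3.* Necessity is clear. For sufficiency, the support of $\mu$ has a common equilibrium, which defines $x^0$. Add to this support any collection of at most $\max\{n,M\}+1$ scenarios. The enlarged family has a common equilibrium, so the corresponding sets $D_s$ intersect, and so do the sets $\Sigma_s$. Helly's theorem in $\mathbb R^n$ and in $\mathbb R^M$ gives $D\neq\varnothing$ and $\Sigma\ne\varnothing$.

*Part 4.* Write $f_i(y)=\frac12y^\top P_iy+p_i^\top y$ and $\Omega_i=\{y:E_iy\le e_i\}$. Find $\mu$ by linear programming. Let $\Pi$ be the polyhedron of all $(x,\sigma,\nu)$ such that, for all $s$ and $i$,

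$$v_{s,i}=P_ix_i+p_i+E_i^\top\nu_{s,i},\qquad \nu_{s,i}\ge0,\qquad\sigma\ge0,\qquad E_ix_i\le e_i,\qquad C_sx\le c_s.$$

On $\Pi$, the complementarity gap

$$\chi_s=\sum_iw_{s,i}\nu_{s,i}^\top(e_i-E_ix_i)+\sigma^\top(c_s-C_sx)$$

is nonnegative. Common equilibria correspond to points of $\Pi$ at which every $\chi_s$ vanishes. Substituting the equality constraints gives

$$\chi_s=\sum_iw_{s,i}\big(e_i^\top\nu_{s,i}+x_i^\top P_ix_i+p_i^\top x_i\big)+c_s^\top\sigma+\langle x,\boldsymbol L_sx\rangle.$$

In this form $\sum_s\mu_s\chi_s$ is a convex quadratic. Minimize it over $\Pi$, and answer no if $\Pi$ is empty or the minimum is positive. Otherwise let $x^0$ be the profile of a minimizer.

By part 1, we may now impose $x=x^0+\mathbf 1\otimes u$. Replacing $\langle x,\boldsymbol L_sx\rangle$ by $\langle x,\boldsymbol L_sx^0\rangle$ makes $\sum_s\chi_s$ a convex quadratic. Its minimum over the restricted polyhedron is zero exactly when $\mathcal E(\mathcal S)\ne\varnothing$. Both programs are solved in polynomial time by [16]. ∎

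### B. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.**

*Step 1: A common negative direction.* By strict separation, there is a rational $v$ with $\langle b,v\rangle<0$ for every member of $\mathcal W$. For $y=\mathbf 1+\lambda v$,

$$y^\top Ly=\lambda\langle b,v\rangle+\lambda^2v^\top Lv.$$

Choose a small rational $\lambda>0$ so that this is negative for every member and $y\in[\frac12,2]^N$. Then choose a small rational $\eta>0$ so that, for every member,

$$m=-(L+\eta W)y\quad\text{satisfies}\quad m^\top y>0.$$

The vector $m$ depends on the member, whereas $y$ and $\eta$ do not.

*Step 2: A scalar game.* Take $n=1$, the costs in the statement, and the rows $\pm m^\top x\le m^\top y$ with prices $\sigma^\pm$. Put $\tau=\sigma^+-\sigma^-$. If all $|x_i|<3$, the agents' conditions in (1) become

$$(L+\eta W)(x-\tau y)=0.$$

The matrix $L+\eta W=W((1+\eta)I-A)$ is invertible, so $x=\tau y$. Feasibility and complementarity now read

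$$|\tau|\le1,\qquad\sigma^+(1-\tau)=\sigma^-(1+\tau)=0.$$

Hence the equilibria $(x,\sigma^+,\sigma^-)$ in the open box are exactly

$$(0,0,0),\qquad(y,1,0),\qquad(-y,0,1). \tag{7}$$

They are the same for all members of $\mathcal W$.

*Step 3: Encoding a formula.* In dimension $n$, a *base scenario* has these two rows in each coordinate and the last row $0\le1$. A *test scenario* replaces the last row by one of

$$\pm x_{i,j}\le\tfrac52,\qquad t_j(x)\ge-\tfrac12, \tag{8}$$

$$\sum_{j\in J_+}t_j(x)+\sum_{j\in J_-}(1-t_j(x))\ge\tfrac12. \tag{9}$$

Here $t_j(x)=x_{1,j}/y_1$, and $J_+,J_-$ index the positive and negative literals of a nonempty clause. Each scenario is strictly feasible at $x=y\otimes t$ for a suitable $t\in\{0,\frac34\}^n$.

Given a formula in conjunctive normal form, take a base scenario for every member of $\mathcal W$. On one member, add all tests (8) and one test (9) per clause.

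A common equilibrium lies in the open box by (8). The base scenarios force the last price to vanish and each coordinate to be one of (7). The second inequality in (8) excludes the third possibility. Thus

$$x=y\otimes t,\qquad \sigma=(t,0,0),\qquad t\in\{0,1\}^n, \tag{10}$$

and (9) says that $t$ satisfies the formula. Conversely, if $t$ satisfies it, the pair (10) satisfies every last row with price zero. It is therefore an equilibrium of every scenario.

*Step 4: Conclusions.* Every vertex of $\{0,1\}^n$ is the only vertex violating a certain clause of length $n$. Using these clauses for the vertices outside $\mathcal T$ proves part 1. With all $2^n$ clauses there is no common equilibrium, while omitting any one leaves a solution. This proves part 2.

The construction is a polynomial reduction from 3-SAT. For membership in NP, guess which factor vanishes in each complementarity product of Appendix A and solve the resulting linear system over $\Pi$. ∎

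**Proof of Proposition 1.** Let $\Omega_i=[0,1]^n$ and $f_i(y)=-2\cdot\mathbf 1^\top y$. For any network and any profile in the box, $J_i(\cdot,x)$ is strictly decreasing in each coordinate on $\Omega_i$. Put $S_j=\sum_ix_{i,j}$ and consider two sets of rows, imposed for all $j$:

$$\text{(I)}\quad S_j\le1,\qquad\qquad\text{(II)}\quad S_j+x_{1,j}\le2,\quad 2S_j-x_{1,j}\le2.$$

Every agent has a positive coefficient in each row, and feasibility prevents all agents from being at their upper bound in any coordinate. So a feasible profile is a GNWE exactly when some row is tight in every coordinate. The common GNWE of (I) and (II) are therefore the profiles with $S_j=1$ and $x_{1,j}\in\{0,1\}$.

For each clause, add a scenario with the rows (I) and the row (9), now with $t_j(x)=x_{1,j}$. A GNWE of (I) that satisfies the extra row remains a GNWE, because the sets of deviations shrink. Thus a common GNWE exists if and only if the formula is satisfiable.

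Use (I) on every given network, and pad with rows $0\le1$ where needed. Each scenario is strictly feasible for some $x_1\in\{0,\frac34\}^n$ with the other strategies zero. ∎

### C. Algorithm derivation

Fix a scenario. Its equilibria are the zeros of

$$\mathcal A(\varpi)=\mathcal B(\varpi)+H\varpi+\mathrm{col}(0,c),$$

where

$$\mathcal B=\prod_iw_i\partial\bar f_i\times N_{\mathbb R^M_{\ge0}},\qquad H=\begin{bmatrix}\boldsymbol L&C^\top\\-C&0\end{bmatrix}.$$

Step (5a) is a forward–backward step from $\varpi$ to $\tilde\varpi=(\tilde x,\tilde\sigma)$. With $\Delta=\varpi-\tilde\varpi$, the vector $g=\mathrm{col}(g_1,\dots,g_N,g_0)$ satisfies

$$g=\Delta/\gamma-H\Delta\in\mathcal A(\tilde\varpi).$$

Since $\mathcal B$ is monotone, every equilibrium $\varpi^*=(x^*,\sigma^*)$ satisfies

$$\langle g,\tilde\varpi-\varpi^*\rangle\ge\langle\tilde x-x^*,\boldsymbol L(\tilde x-x^*)\rangle. \tag{11}$$

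The right side may be negative, and the weights $d_i$ serve to bound it from below. For all $e\in\mathbb R^{Nn}$ and $\vartheta\in\mathbb R^N$, direct expansion gives

$$\langle e,\boldsymbol Le\rangle-\sum_id_i\|e_i\|^2=\frac12\sum_{i,j}w_ia_{ij}h_ih_j\Big\|\frac{e_i}{h_i}-\frac{e_j}{h_j}\Big\|^2, \tag{12}$$

$$\langle d,\vartheta\rangle=\frac12\langle b,\vartheta\rangle+\frac12\sum_{i,j}w_ia_{ij}(h_i-h_j)\Big(\frac{\vartheta_i}{h_i}-\frac{\vartheta_j}{h_j}\Big). \tag{13}$$

Equation (12) is the standard discrete Picone identity. Taking $\vartheta=\mathbf 1$ in (13) gives $\sum_id_i\le0$.

Call $(x,\sigma,\rho)$ a *lift* of $(x,\sigma)$ if $\rho_i=\|x_i\|^2+t$ for all $i$ and some $t\ge0$.

**Lemma 2.** Let $z\in\mathcal P$ with $\max_i\theta_i\le\Theta$, and put $c_0=\underline a/(4N(1+\Theta)^2)$. Then

$$\ell\ge\frac{r_s(\varpi)^2}{2\gamma}+\frac12\langle b,\theta\rangle+c_0\,\mathrm{osc}(\theta)^2. \tag{14}$$

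If $\ell>\varepsilon$, then $G\neq0$, and every lift $z^*$ of an equilibrium of the scenario satisfies

$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\frac{\ell^2}{\|G\|^2},\qquad\|z^+-z\|\le\frac{\ell}{\|G\|}. \tag{15}$$

*Proof.* Since $1\le h_i<2$, the right side of (12) is at most

$$2\sum_{i,j}w_ia_{ij}(\|e_i\|^2+\|e_j\|^2)\le\frac{4N}{\underline\alpha}\|e\|^2\le\frac{\|e\|^2}{2\gamma}.$$

Apply this to $e=x-\tilde x$. As $\langle g,\Delta\rangle=\|\Delta\|^2/\gamma-\langle e,\boldsymbol Le\rangle$, we obtain

$$\ell\ge\|\Delta\|^2/(2\gamma)+\langle d,\theta\rangle.$$

On $[0,\Theta]$, the function $h(t)=(1+2t)/(1+t)$ has derivative at least $(1+\Theta)^{-2}$, and $t/h(t)$ has derivative at least $\frac12$. Hence (13) gives

$$\langle d,\theta\rangle\ge\frac12\langle b,\theta\rangle+\frac1{4(1+\Theta)^2}\sum_{i,j}w_ia_{ij}(\theta_i-\theta_j)^2.$$

Follow a simple path from a largest entry of $\theta$ to a smallest one. By Cauchy–Schwarz and $w_i\ge1$, the last sum is at least $\underline a\,\mathrm{osc}(\theta)^2/N$. This proves (14).

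Next consider the affine function of $z'=(x',\sigma',\rho')$, with $\varpi'=(x',\sigma')$,

$$\Lambda(z')=\langle g,\varpi'-\tilde\varpi\rangle+\sum_id_i\big(\rho_i'-2\langle\tilde x_i,x_i'\rangle+\|\tilde x_i\|^2\big).$$

Its gradient is $G$, and $\Lambda(z)=\ell$. At a lift $z^*$ of an equilibrium, (11) and (12) give

$$\Lambda(z^*)=\langle g,\varpi^*-\tilde\varpi\rangle+\sum_id_i\|\tilde x_i-x_i^*\|^2+t\sum_id_i\le0.$$

Such a lift exists by Lemma 1, so $\ell>0$ implies $G\ne0$. Step (5d) projects first onto $\{\Lambda\le0\}$ and then onto $\mathcal P$. Both sets are closed, convex and contain $z^*$, and $z\in\mathcal P$. This gives (15). ∎

We record two bounds. First, $\mathbf 1^\top b=0$ gives $|\langle b,\theta\rangle|\le\|b\|_1\mathrm{osc}(\theta)$, and $\|b\|_1\le2N/\underline\alpha\le1/\gamma$. Thus (14) implies

$$r_s(\varpi)^2\le2\gamma\ell+\mathrm{osc}(\theta). \tag{16}$$

Second, $|d_i|\le1/\gamma$ and $\|L\|\le1/\gamma$. For any equilibrium $\varpi^*$ of the scenario, nonexpansiveness of the proximal maps gives

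$$\|\Delta\|\le(2+\gamma\|H\|)\|\varpi-\varpi^*\|,\qquad\|g\|\le(1/\gamma+\|H\|)\|\Delta\|. \tag{17}$$

Together with $\|\tilde x\|\le\|x\|+\|\Delta\|$, these bound $\|G\|$ by a polynomial in $N$, $1/\gamma$, $\|C\|$, $\|z\|$ and $\|\varpi^*\|$.

### D. Convergence proofs

**Proof of Theorem 3.** We begin with three properties:

$$z(k)\text{ is bounded},\qquad(\ell_k)_+\to0,\qquad z(k+1)-z(k)\to0. \tag{18}$$

If a persistent equilibrium exists, they follow by summing (15) at one of its lifts and using (17). They also hold if $z(k)$ converges. Indeed, fix a lifted equilibrium for each of the finitely many scenarios. The decrease in (15) then tends to zero, while $G_k$ stays bounded. It therefore suffices to show that (18) implies convergence to a lift of a persistent equilibrium.

Let $k_j\to\infty$ be starting times of balanced intervals of length $T$. By (18), the state varies by $o(1)$ on these intervals. For each $k$ in the $j$-th interval, (14) gives

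$$\tfrac12\langle b_{s(k)},\theta(k_j)\rangle+c_0\,\mathrm{osc}(\theta(k_j))^2\le o(1).$$

Averaging with the balancing weights of the interval cancels the first term. Hence

$$\mathrm{osc}(\theta(k_j))\to0. \tag{19}$$

Pass to a subsequence with $z(k_j)\to\bar z$. By (19), $\bar z$ is a lift of its first two components $\bar\varpi$.

Suppose that $\bar\varpi$ is not an equilibrium of some scenario that occurs infinitely often. Let $k_j'\ge k_j$ be the first time at which $\bar\varpi$ is not an equilibrium of the current scenario. Before that time, (15) applies with $z^*=\bar z$. Consequently,

$$\|z(k_j')-\bar z\|\le\|z(k_j)-\bar z\|\to0.$$

Then $\mathrm{osc}(\theta(k_j'))\to0$, and (16) and (18) give $r_{k_j'}\to0$. Along a further subsequence, $s(k_j')$ is a fixed scenario $s$. Continuity gives $r_s(\bar\varpi)=0$, contradicting the choice of $k_j'$.

So $\bar\varpi$ is an equilibrium of every recurring scenario, and hence is persistent. By (15), $\|z(k)-\bar z\|$ is eventually nonincreasing. It tends to zero along a subsequence, so $z(k)\to\bar z$. ∎

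**Proof of Theorem 4.**

*Part 1.* Let $z^*$ be the lift of $\varpi^*$ with $t=0$, and let $R=\|z(\bar k)-z^*\|$. By (15), all later states lie within distance $R$ of $z^*$. This bounds $\Theta$, $1/c_0$ and $\sup_{k\ge\bar k}\|G_k\|$ polynomially in the stated quantities. Summing (15) shows that there are at most $R^2\sup_{k\ge\bar k}\|G_k\|^2/\varepsilon^2$ corrections.

On an interval $I$ without corrections, $\theta$ is constant and $\ell_k\le\varepsilon$. Taking convex combinations of (14) gives

$$c_0\,\mathrm{osc}(\theta)^2\le\varepsilon+\tfrac12\beta(I)\,\mathrm{osc}(\theta).$$

Thus $\mathrm{osc}(\theta)\le\sqrt{\varepsilon/c_0}+\beta(I)/(2c_0)$, and (16) gives the residual bound. For the last claim, divide the times $k\ge\bar k$ into consecutive intervals of length $T$. At most $\kappa/\varepsilon^2$ of them contain a correction.

*Part 2.* When a persistent equilibrium exists, the derivations of (18) and (19) do not use finiteness of the family. Every time now starts a balanced interval, so $\mathrm{osc}(\theta(k))\to0$. Apply (16).

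*Part 3.* We use the scenarios of Appendix B. For each member of $\mathcal W$, the map $\varpi\mapsto\Delta$ of the scalar game is piecewise affine. Let $\delta_0,\kappa_0$ be error bound constants from [17] valid for all members. Put

$$c_1=\min\{\delta_0,\ 1/(8\kappa_0),\ \gamma/8\},\qquad\delta=c_1/\sqrt n.$$

Cycle through $\mathcal W$ and choose the last row recursively. This is possible because the pair $(x,\sigma)$ played at time $k$ is determined by the earlier scenarios.

If its residual in the base scenario exceeds $\delta$, use that scenario. Otherwise apply the error bound in each coordinate. It gives a profile $x'$, made of equilibrium profiles of the scalar game, with $\|x-x'\|\le\kappa_0\delta$. By (7), one of the following holds:

- $x'$ violates a row in (8) by $\frac12$;
- $x'=y\otimes t$ with $t\in\{0,1\}^n$, and $x'$ violates by $\frac12$ the row (9) that excludes only $t$.

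Use the corresponding test scenario. Its last row has norm at most $2\sqrt n$, so $x$ violates it by at least $\frac14$. The last price component of (5a) then gives $r_k\ge\gamma/4>\delta$.

Each step excludes at most one of the $2^n$ pairs (10), so one survives the first $2^n-1$ steps. Continue with base scenarios. The surviving pair is an equilibrium at all times, and the norm bounds follow from the construction. ∎

## References

[1] C. Cenedese, G. Belgioioso, S. Grammatico and M. Cao, "Time-varying constrained proximal type dynamics in multi-agent network games," arXiv:1911.08443, 2019.

[2] S. Grammatico, "Proximal dynamics in multiagent network games," *IEEE Trans. Control Netw. Syst.*, 2018.

[3] C. Cenedese, Y. Kawano, S. Grammatico and M. Cao, "Towards time-varying proximal dynamics in multi-agent network games," arXiv:1811.04391, 2018.

[4] C. Cenedese, G. Belgioioso, Y. Kawano, S. Grammatico and M. Cao, "Asynchronous and time-varying proximal type dynamics in multi-agent network games," arXiv:1909.11203, 2019.

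[5] D. Fullmer and A. S. Morse, "A distributed algorithm for computing a common fixed point of a finite family of paracontractions," *IEEE Trans. Autom. Control*, 2018.

[6] G. Belgioioso, A. Nedić and S. Grammatico, "Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks," arXiv:1907.00191, 2019.

[7] Y. Feng, H. Fu, Q. Hu, P. Li, I. Panageas, B. Peng and X. Wang, "On the last-iterate convergence in time-varying zero-sum games: Extra gradient succeeds where optimism fails," arXiv:2310.02604, 2023.

[8] S. Simon and K. R. Apt, "Social network games," arXiv:1211.5938, 2012.

[9] A. Aghajan and B. Touri, "Distributed optimization over dependent random networks," *IEEE Trans. Autom. Control*, 2023.

[10] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, 1965.

[11] G. Auchmuty, "Variational principles for variational inequalities," *Numer. Funct. Anal. Optim.*, 1989.

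[12] S. Kim and M. Kojima, "Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations," *Comput. Optim. Appl.*, 2003.

[13] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM J. Control Optim.*, 2000.

[14] M. V. Solodov and B. F. Svaiter, "A hybrid projection-proximal point algorithm," *J. Convex Anal.*, 1999.

[15] L. Elsner, I. Koltracht and M. Neumann, "Convergence of sequential and asynchronous nonlinear paracontractions," *Numer. Math.*, 1992.

[16] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, 1980.

[17] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Programming Study*, vol. 14, 1981.
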